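# Detecting Corrupted Labels at the Minimax Rate from Clusterability

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrupted labels can be found without training, by ranking instances according to how well their labels agree with those of their neighbors. The $F_1$ guarantee of Zhu, Dong and Liu (2022) for this approach assumes a distributional model for the scores, treats them as independent, and needs the correct threshold. We prove a guarantee that needs only i.i.d. sampling, label clusterability and bounded instance-dependent noise, in any separable metric space. We also determine the best possible guarantee. If an instance and its $k$ nearest neighbors share a clean label with probability at least $1-\delta$, then for fixed $k$ the minimax expected $F_1$ loss has order
$$\delta^{\theta}\,(\ln(1/\delta))^{-1/2-(k-1)\theta},$$
where $\theta\in(0,1)$ is an explicit function of the noise bounds. A ranking method with no tuning parameters attains the exponent $\theta$. The original cosine ranking can miss this exponent at every fixed neighborhood size, even with the best threshold.

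## 1 Introduction

Nearby features tend to have the same clean label, so a label that conflicts with its neighborhood is suspect. The SimiFeat detector of Zhu, Dong and Liu (2022) uses this principle to score each instance, and flags the lowest scores within each noisy class.

Their main result (their Theorem 4.3) concerns a noisy class with $N^-$ corrupted and $N^+$ clean instances. Both kinds of scores are assumed sub-Gaussian, with variance proxy $\Delta^2/(2v)$ and density height $1/\Delta$. At the correct threshold, the theorem states that
$$F_1\ \ge\ 1-\frac{e^{-v}\max(N^-,N^+)+\alpha}{N^-},\tag{1}$$
with a probability expressed through two beta variables.

**Limitations of the score-based guarantee.** The parameters $v$ and $\Delta$ are not derived from the features or the noise. The proof uses order statistics of independent scores, although neighborhoods overlap. The threshold must be known, and the loss $e^{-v}$ remains however far apart the score means are. There is also no lower bound showing what a given feature quality permits.

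This paper contributes the following.

- *Structure of clusterability:* Clusterability at one neighborhood size implies quantitative clusterability at every larger size (Proposition 3.1).
- *Guarantee from the data:* A new ranking score has an $F_1$ bound in terms of clusterability and noise. The bound accounts for dependence, and the method needs no threshold or noise estimate (Theorem 4.2).
- *Optimality:* We determine the minimax $F_1$ loss up to constants for every fixed $k$, and nearly so when $k$ grows (Theorem 4.4). The lower bound holds on the real line, with known class prior and transition matrix.
- *Comparison with SimiFeat:* We improve (1) within its own score model (Proposition 4.1), and show that reaching the minimax rate requires changing the score (Proposition 4.6).

### 1.1 Related Works

**$k$-NN with noisy labels.** Gao et al. (2016), Reeve and Kabán (2019) and Cannings et al. (2020) study classification under label noise, with rates based on smoothness conditions. Bahri et al. (2020) analyze $k$-NN filtering under density and smoothness assumptions, and Shubham et al. (2026) examine how that analysis depends on dimension. Y. Zhu et al. (2024) give minimax bounds for classification under instance-dependent noise. Clusterability was used to identify transition matrices by Zhu, Song and Liu (2021). We know of no earlier minimax result for detection under $(k,\delta)$ clusterability.

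**Adaptive neighborhoods.** Noh et al. (2012) and Balsubramani et al. (2019) scan neighbors until the evidence is decisive. The latter, like Chaudhuri and Dasgupta (2014), bound errors through local properties of the distribution. We borrow the scanning idea and use the triangular stopping boundary of Anderson (1960). Our sharpest detector tests in batches, as in group sequential designs (Pocock, 1977).

**Testing and selection.** Our exponent is a least favorable Chernoff–Hellinger divergence in the sense of Abbe and Sandon (2015). The proofs use the method of Assouad (1983), tilting as in Bahadur and Ranga Rao (1960), and the fast rate for empirical risk minimization under bounded noise (Massart and Nédélec, 2006). We derive the forms we need.

## 2 Preliminaries

**Instances.** The triples $(x_n,y_n,\tilde y_n)$, $n\in[N]$, $N\ge3$, are i.i.d. copies of $(X,Y,\widetilde Y)$. Features lie in a separable metric space, and labels lie in $[K]$. A detector sees the features and the noisy labels $\tilde y_n$. Distance ties are broken by independent uniform marks, which we regard as part of the features. We write $n(i)$ for the $i$-th nearest neighbor of $n$, excluding $n$ itself.

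**Clusterability.** Let $R_n$ be the number of neighbors preceding the first one whose clean label differs from $y_n$. Set $R_n=N-1$ if there is none, and let $\delta_i=\mathbb P(R_n<i)$.

**Definition 2.1** (Zhu, Dong and Liu, 2022). The sample is *$(k,\delta)$ clusterable* if $\delta_k\le\delta$.

Throughout, $1\le k\le N-2$. Define $p\in[0,1]$ and the *effective neighborhood size* $\lambda$ by
$$G_i(t)=\mathbb P(\mathrm{Bin}(N-2,t)<i),\qquad G_k(p)=\delta,\qquad \lambda=(N-2)p.$$
For $k=1$ and fixed $\delta>0$, we have $\lambda\to\ln(1/\delta)$ as $N\to\infty$.

**Label noise.** Fix $0<b<a$ with $a+b\le1\le a+(K-1)b$. We assume
$$\mathbb P(\widetilde Y=Y\mid X,Y)\ge a,\qquad \mathbb P(\widetilde Y=j\mid X,Y)\le b\quad(j\ne Y).$$
The noise may otherwise depend arbitrarily on the instance. Binary noise with rate at most $b<1/2$ is the case $a=1-b$. Put $\ell=\ln(a/b)$ and
$$\rho_\sigma=1-a-b+be^{\sigma\ell}+ae^{-\sigma\ell},\qquad \theta=\max_{0<\sigma<1}\sigma\big(1-\rho_\sigma^{1/\sigma}\big).$$
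The maximized function is positive and tends to zero at both endpoints. Fix a maximizer $s$, and let $z=\rho_s^{1/s}$ and $c_*=\ln(1/z)/\ell$. Since $e^{-s\ell}<\rho_s<1$,
$$\theta=s(1-z),\qquad \rho_s=\rho_{1-s}=z^s,\qquad 0<c_*<1.\tag{2}$$

**Corrupted label detection.** Fix a noisy class $\mathcal N_j=\{n:\tilde y_n=j\}$. Let $\mathcal C$ be its corrupted subset, $N^-=|\mathcal C|$, $N^+=|\mathcal N_j|-N^-$, and $\nu_j=\mathbb P(\widetilde Y=j,Y\ne j)$. A flagged set $\mathcal V\subseteq\mathcal N_j$ has loss
$$1-F_1=\frac{|\mathcal V\triangle\mathcal C|}{|\mathcal V|+|\mathcal C|},$$
where $0/0=0$.

## 3 Corrupted Label Detection by Scanning Neighbors

### 3.1 Intuitions

Definition 2.1 appears to make only $k$ neighbors trustworthy. Under random sampling it says more. If the first $k$ neighbors almost never include another class, there must usually be many more neighbors of the same class.

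**Proposition 3.1.** A $(k,\delta)$ clusterable sample satisfies $\delta_i\le G_i(p)$ for all $i\ge k$. Consequently,
$$\mathbb E[w^{R_n};\,R_n\ge k]\le e^{-\lambda(1-w)}\qquad(0\le w\le1).\tag{3}$$

Thus about $\lambda$ neighbors are usually available. The risk of having entered another class grows during the scan, so the evidence required for a decision should decrease along it.

### 3.2 Ranking by Passing Times

**Passing rule.** For a set $S$ of instances, let $D_S(j)$ be the count of noisy label $j$ minus the largest count of any other noisy label. Given $(c,L)$, class $j$ *passes on $S$* if
$$D_S(j)+c|S|\ge L.$$
Along a list of neighbors, let $\tau(j)$ be the least $i\ge1$ such that $j$ passes on the first $i$ entries. Set $\tau(j)=N$ if there is none. The *winner* is the unique minimizer of $\tau$, when there is one.

**Scoring function.** We use
$$\mathsf{Score}_n=\min_{j\ne\tilde y_n}\tau(j)-\tau(\tilde y_n).$$
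This is positive exactly when the observed label wins.

### 3.3 Algorithm

**Algorithm 1.** Let $J=\lceil\ln N\rceil$ and $m=J^2$.

1. Assign the instances independently and uniformly to $J$ folds.
2. For each instance, list in order its $m$ nearest neighbors outside its fold, or all of them if there are fewer.
3. In each fold, choose $(c,L)\in\mathcal H=\{0,\frac1m,\dots,1\}\times\{0,1,\dots,m\}$ to maximize the number of positive scores in that fold.
4. Output the resulting scores, and flag the instances with $\mathsf{Score}_n\le0$.

The algorithm uses none of $k,\delta,a,b$.

## 4 What $F_1$-Score Does Feature Quality Permit?

We first bound the loss of ranking, and then compare it with the best possible loss. All proofs are in the appendices.

### 4.1 What Can Ranking Guarantee?

We begin in the score model behind (1), conditionally on $\mathcal N_j$ and $\mathcal C$, with $N^\pm\ge1$.

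**Proposition 4.1.** Let $\mu^{\rm true}>\mu^{\rm false}$. Suppose that for all $t\ge0$, each clean score is at most $\mu^{\rm true}-t$ with probability at most $e^{-vt^2/\Delta^2}$. Suppose each corrupted score is at least $\mu^{\rm false}+t$ with at most the same probability. Flag the $N^-$ lowest scores, and put
$$\varepsilon=\sqrt{N^+/N^-}\,\exp\Big(-\frac{v(\mu^{\rm true}-\mu^{\rm false})^2}{4\Delta^2}\Big).$$
Under arbitrary dependence, $\mathbb E F_1\ge1-2\varepsilon$. For independent scores and $\alpha>0$, we have $F_1\ge1-\varepsilon-\alpha/N^-$ with probability at least $1-2e^{-\alpha^2/(2N^-\varepsilon+\alpha)}$.

When the gap between the means is at least $2\Delta$, $\varepsilon$ is at most the corresponding term of (1), and it vanishes as the gap grows. Our first theorem removes the score model altogether.

**Theorem 4.2.** There is a constant $C=C(a,b)$ with the following property. For every $(k,\delta)$ clusterable sample and every $j$ with $\nu_j>0$, Algorithm 1 satisfies, on $\mathcal N_j$,
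$$\mathbb E[1-F_1]\ \le\ \frac{C}{\nu_j}\Big(\delta+Ke^{-\theta\lambda}+\frac{K+\ln^2N}{N}\Big).\tag{4}$$
If the $q$ lowest scores in $\mathcal N_j$ are flagged instead, for any possibly random $q$, then (4) holds with $\mathbb E|q-N^-|/N$ added inside the parentheses.

**Remark 4.3.** The bound holds for all $k$ at once. For $k=1$ we have $e^{-\theta\lambda}\le C(\delta^\theta+1/N)$. Indeed, $\ln(1/\delta)\le\lambda+1/4$ when $\lambda^2\le(N-2)/4$, and otherwise $e^{-\theta\lambda}\le C/N$. Thus the clean 1-NN error alone controls detection.

The threshold assumed in (1), $q=\lfloor\mathbb P(Y\ne j\mid\widetilde Y=j)|\mathcal N_j|\rfloor$, has $\mathbb E|q-N^-|\le1+\sqrt{N\nu_j}$ by the binomial variance formula. By Markov's inequality, (4) divided by $\beta$ bounds the loss with probability at least $1-\beta$.

### 4.2 Can Any Detector Do Better?

Fix $0<\nu\le b/2$. Let $\mathcal R(k,\delta)$ be the infimum over detectors of the worst-case $\mathbb E[1-F_1]$ on $\mathcal N_1$. The worst case ranges over all spaces and distributions of Section 2 with $\delta_k\le\delta$ and $\nu_1\ge\nu$. Here $\lesssim$ and $\asymp$ hide constants depending only on $(a,b,K,\nu)$.

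**Theorem 4.4.** There is $C_0=C_0(a,b,K,\nu)$ such that, for $0<\delta\le1/2$ and $N\ge C_0\lambda^2$,
$$\delta+\psi\ \lesssim\ \mathcal R(k,\delta)\ \lesssim\ \min\big\{\delta+\sqrt\lambda\,\psi,\ \ \lambda^4\delta+\psi\big\},\qquad \psi=\frac{e^{-\theta\lambda}}{\sqrt\lambda}.$$
The lower bound holds for features in $\mathbb R$, with a known class prior and a known instance-independent transition matrix.

The bounds match up to constants unless $\lambda^{-9/2}<\delta e^{\theta\lambda}<1$. In that window they differ by a factor $O(\sqrt\lambda)$. For fixed $k$ no gap remains.

**Corollary 4.5.** Allow constants to depend also on $k$. For $0<\delta\le1/2$ and $N\ge C\ln^2(1/\delta)$,
$$\mathcal R(k,\delta)\ \asymp\ \frac{\delta^\theta}{(\ln(1/\delta))^{1/2+(k-1)\theta}}.$$

Tuning the original ranking does not achieve this rate. Take $K=2$ and $(a,b)=(0.8,0.2)$. The choice $\sigma=1/2$ gives $\theta\ge0.18$, so Algorithm 1 has limiting loss $O(\delta^{0.18}/\nu_1)$ under $(1,\delta)$ clusterability.

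**Proposition 4.6.** For these noise bounds and all sufficiently small $\delta$, there is a sequence of $(1,\delta)$ clusterable distributions with $\nu_1\to0.05$ such that the following holds. For every fixed $m$, any detector that flags an initial segment of the cosine ranking of unweighted $m$-NN soft labels has
$$\liminf_{N\to\infty}\mathbb E[1-F_1]\ge\delta^{0.16}.$$

## 5 Conclusions

For fixed $k$, clusterability and the noise bounds determine the minimax $F_1$ loss up to constants, and a tuning-free ranking attains its exponent. The detector attaining the exact logarithmic factor uses $k,\delta,a,b$. Removing that knowledge, and closing the remaining window for growing $k$, are open. The results concern expected loss with a feature map fixed independently of the sample. We have not optimized constants or run experiments.

## A Clusterability and Ranking

### A.1 Proof for Proposition 3.1

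Condition on $(x_n,y_n)$. Each other instance has a key (distance, mark), and these keys are i.i.d. and almost surely distinct. Call an instance *foreign* if its clean label differs from $y_n$.

Condition further on the index and key of the first foreign neighbor. The remaining $N-2$ instances are i.i.d., each conditioned not to be foreign with a smaller key. Each precedes that neighbor with the same conditional probability $\pi$, so $R_n\sim\mathrm{Bin}(N-2,\pi)$. If there is no foreign instance, set $\pi=1$. This gives
$$\delta_i=\mathbb E\,G_i(\pi)\qquad(1\le i\le N-2).$$

Each such $G_i$ is a decreasing bijection of $[0,1]$, and $-G_i'(t)$ is proportional to $t^{i-1}(1-t)^{N-2-i}$. For $i\ge k$, the ratio $G_i'/G_k'$ is therefore nondecreasing in $t$. Hence $G_i\circ G_k^{-1}$ is increasing and concave. Jensen's inequality gives
$$\delta_i\le G_i(G_k^{-1}(\delta_k))\le G_i(p).$$
For $i>N-2$ the claim is trivial.

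Replace $R_n$ by $\infty$ whenever $R_n<k$. The resulting variable stochastically dominates $\mathrm{Bin}(N-2,p)$. Thus the left side of (3) is at most $(1-p(1-w))^{N-2}\le e^{-\lambda(1-w)}$. ∎

### A.2 From Thresholds to $F_1$-Scores

**Lemma A.1.** Every detector satisfies
$$\mathbb E[1-F_1]\le\frac{2\,\mathbb E|\mathcal V\triangle\mathcal C|}{N\nu_j}+e^{-N\nu_j/8}.\tag{5}$$
If $\mathcal V$ consists of the scores at most some threshold and $\mathcal V_q$ of the $q$ lowest scores, then
$$|\mathcal V_q\triangle\mathcal C|\le2|\mathcal V\triangle\mathcal C|+|q-N^-|,\qquad |\mathcal C\setminus\mathcal V_{N^-}|\le\max(|\mathcal C\setminus\mathcal V|,|\mathcal V\setminus\mathcal C|).\tag{6}$$

*Proof.* Since $N^-\sim\mathrm{Bin}(N,\nu_j)$, Chernoff's bound gives $\mathbb P(N^-<N\nu_j/2)\le e^{-N\nu_j/8}$. This proves (5).

The sets $\mathcal V$ and $\mathcal V_q$ are nested, so
$$|\mathcal V_q\triangle\mathcal V|=\big|q-|\mathcal V|\big|\le|q-N^-|+|\mathcal V\triangle\mathcal C|.$$
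The triangle inequality gives the first part of (6). The second follows from nesting and $|\mathcal C\setminus\mathcal V_{N^-}|=|\mathcal V_{N^-}\setminus\mathcal C|$. ∎

### A.3 Proof for Proposition 4.1

Put $r=N^+/N^-$ and $u=v(\mu^{\rm true}-\mu^{\rm false})^2/\Delta^2$. Here $1-F_1=|\mathcal C\setminus\mathcal V_{N^-}|/N^-\le\min(1,r)$, which is at most $\varepsilon$ if $|\ln r|>u$.

Otherwise, define $\mathcal V$ by the threshold
$$\mu^{\rm false}+(\mu^{\rm true}-\mu^{\rm false})\frac{u-\ln r}{2u}.$$
Both $|\mathcal C\setminus\mathcal V|$ and $|\mathcal V\setminus\mathcal C|$ have mean at most $N^-e^{-(u-\ln r)^2/(4u)}\le N^-\varepsilon$. Under independence, Chernoff's bound shows that each exceeds $N^-\varepsilon+\alpha$ with probability at most $e^{-\alpha^2/(2N^-\varepsilon+\alpha)}$. Apply (6). ∎

## B Proof for Theorem 4.2

Constants in this section depend only on $(a,b)$. Given all features and clean labels, the noisy labels are independent. If $y_n=y\ne j$, then
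$$\xi_n=\mathbf 1(\tilde y_n=j)-\mathbf 1(\tilde y_n=y)$$
is stochastically dominated by a variable $\xi^*$ taking the values $1,-1,0$ with probabilities $b,a,1-a-b$. In particular,
$$\mathbb E e^{\sigma\ell\xi_n}\le\mathbb E e^{\sigma\ell\xi^*}=\rho_\sigma\qquad(0<\sigma<1).\tag{7}$$

**Lemma B.1.** Fix the features, the clean labels and a list whose first $M$ entries have clean label $y$. If $L\ge0$, $c\le c_*$ and $(c_*-c)M\le1$, then
$$\mathbb P(y\text{ is not the winner})\le K\big(e^{-s\ell L}+e^{(1-s)\ell(L+1)}z^M\big).$$

*Proof.* The case $M=0$ is trivial. For $j\ne y$, let $W_i$ be the sum of the $\xi$ over the first $i$ entries. By (2) and (7), $e^{s\ell(W_i+ci)}$ is a nonnegative supermartingale for $0\le i\le M$, starting at $1$.

If $j$ passes at time $i$, then $W_i+ci\ge L$. By the maximal inequality, $j$ passes by time $M$ with probability at most $e^{-s\ell L}$.

If $y$ does not pass at time $M$, then $W_M>c_*M-1-L$ for some $j\ne y$. For each $j$, Markov's inequality bounds this probability by
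$$\rho_{1-s}^M\,e^{-(1-s)\ell(c_*M-1-L)}=z^Me^{(1-s)\ell(L+1)}.$$
Outside these events, $\tau(y)\le M<\tau(j)$ for all $j\ne y$. ∎

**Step 1: One grid point is accurate.** We may assume $Js\ln(1/z)\ge1$. Otherwise $N$ is bounded in terms of $(a,b)$, and (4) is trivial for large $C$. Set
$$\Lambda=\min(\theta\lambda,\ln N),\qquad c=\lfloor mc_*\rfloor/m,\qquad L=\lceil\Lambda/(s\ell)\rceil.$$
Since $\Lambda\le J$ and $\ell>\ln(1/z)$, the pair $h^*=(c,L)$ belongs to $\mathcal H$.

Let $R'$ count those of the first $R_n$ neighbors that lie outside the fold of $n$. Given $R_n$, it has law $\mathrm{Bin}(R_n,1-1/J)$. Applying (3) with $1-w=(1-1/J)(1-z)$ gives
$$\mathbb E[z^{R'};R_n\ge k]\le e^{-(1-1/J)\theta\lambda/s}\le e^{(1-\Lambda)/s}.$$
Also $z^m\le e^{-J/s}\le e^{-\Lambda/s}$. Lemma B.1 applies with $M=\min(R',m)$, and $z^M\le z^{R'}+z^m$. Therefore
$$\mathbb P(y_n\text{ does not win under }h^*)\le\delta+CKe^{-\Lambda}.\tag{8}$$

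**Step 2: Selection costs a constant factor.** Fix a fold and condition on everything except its noisy labels. For every $h\in\mathcal H$, the winners $h_n$ in this fold are now fixed. Write $h_n=\bot$ if there is no winner. Summing over the fold, define
$$d(h)=\sum_n\mathbf 1(h_n\ne y_n),\qquad A(h)=\sum_n\big[\mathbf 1(\tilde y_n=h_n)-\mathbf 1(\tilde y_n=y_n)\big].$$
The selected $\hat h$ maximizes $A$, so $A(\hat h)\ge A(h^*)\ge-d(h^*)$.

Let $\kappa=-\ln\rho_{1/2}>0$. Inequality (7) also holds for $j=\bot$, so $\mathbb E e^{\ell A(h)/2+\kappa d(h)}\le1$ for each $h$. Summing over $h$ and using Jensen's inequality gives
$$\mathbb E[\ell A(\hat h)/2+\kappa d(\hat h)]\le\ln|\mathcal H|.$$
Hence $\kappa\,\mathbb E d(\hat h)\le\ell\,d(h^*)/2+\ln|\mathcal H|$.

**Wrap-up.** An instance is judged correctly whenever its clean label wins. Summing over folds and using (8),
$$\mathbb E|\mathcal V\triangle\mathcal C|\le C\big(N\delta+NKe^{-\theta\lambda}+K+J\ln|\mathcal H|\big).$$
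Now use $J\ln|\mathcal H|\le C\ln^2N$, Lemma A.1, and $e^{-N\nu_j/8}\le8/(N\nu_j)$. ∎

## C Proof for Theorem 4.4

Since $\delta\le1/2$, Markov's inequality gives $\lambda\ge k/2\ge1/2$. Taking $C_0$ large makes both $p$ and $Np^2$ smaller than any prescribed constant.

For the upper bounds, we predict each clean label and flag disagreements. Since $e^{-N\nu/8}\lesssim\psi$, by (5) it suffices to bound the prediction error for a uniformly random $n$. Both detectors use $c=c_*$ and $L=\lambda(1-z)/\ell$, for which
$$e^{-s\ell L}=e^{(1-s)\ell L}e^{-\lambda(1-z)}=e^{-\theta\lambda}.\tag{9}$$

### C.1 The First Upper Bound

Predict the winner along the list of all $N-1$ neighbors. Lemma B.1 with $M=R_n$, together with (3) and (9), bounds the error by $\delta+O(e^{-\theta\lambda})$.

### C.2 The Second Upper Bound

Call a set *pure* if its members share a clean label $y$. For a fixed pure set of size $i\ge1$ and $j\ne y$, let $W$ be the sum of its $\xi_n$. For $\sigma\in\{s,1-s\}$ and all real $w$,
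$$\mathbb P(W\ge w)\lesssim i^{-1/2}\rho_\sigma^i e^{-\sigma\ell w}.\tag{10}$$
To prove this, replace the summands by copies of $\xi^*$ and tilt their law by $e^{\sigma\ell\xi^*}/\rho_\sigma$. Then $\mathbb P(W=x)=\rho_\sigma^ie^{-\sigma\ell x}\mathbb P_\sigma(W=x)$. The Berry–Esseen theorem gives $\sup_x\mathbb P_\sigma(W=x)\lesssim i^{-1/2}$, and summing over integers $x\ge w$ proves (10).

To retain the factor $i^{-1/2}$, we arrange to test only a bounded number of sets. Put
$$\gamma=a-b,\qquad B=\lceil8\lambda/\gamma^2\rceil,\qquad g=\Big\lceil\frac{(1-z-\theta)\lambda}{2\ln(1/z)}\Big\rceil.$$
Then $g\asymp B\asymp\lambda$ and $g\le B\le N-2$. Summing a geometric series gives
$$\sum_{i\ge1}z^iG_i(p)=\frac z{1-z}\,\mathbb E z^{\mathrm{Bin}(N-2,p)}\lesssim e^{-\lambda(1-z)}.\tag{11}$$
In particular, $G_g(p)\lesssim e^{-\lambda(1-z+\theta)/2}$. Proposition 3.1 and monotonicity give $\delta_g\le\max(\delta,G_g(p))$. Since $1-z>\theta$,
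$$\lambda^4\delta_g\lesssim\lambda^4\delta+\psi.\tag{12}$$

**Blocks.** Form the undirected graph joining each instance to its $g$ nearest neighbors. Each component has more than $g$ vertices. If the component of $n$ has at most $B$ vertices, let the block $\Gamma(n)$ be that component.

In each larger component, fix a spanning tree and a closed walk traversing every tree edge twice. Let $\Gamma(n)$ consist of $n$ and the vertices reached in the $2B$ steps following the first visit to $n$, read cyclically. These steps cover at least $B$ tree edges, so $|\Gamma(n)|>B$.

In either case the block is connected, and each edge is used by the blocks of at most $4B$ instances. Call $n$ *mixed* if $\Gamma(n)$ is not pure. The expected number of edges joining different clean classes is at most $Ng\delta_g$. Hence the expected number of mixed instances is at most $4BNg\delta_g$.

**Pools.** Let $\Pi(n',i)=\{n:n(i)=n'\}$. This pool is *large* if it has at least $B$ members. It is *bad* if more than a fraction $\gamma/4$ of its members have clean label different from $y_{n'}$.

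**The predictor.** Start with $S=\Gamma(n)$ and repeat the following steps.

1. If $|S|\ge B$, return the most frequent noisy label in $S$.
2. If some class passes on $S$, return such a class.
3. Take the least $i$ with $n(i)\notin S$, so that $i\le|S|<B$. If $\Pi(n(i),i)$ is large, return its most frequent noisy label. Otherwise replace $S$ by $S\cup\Gamma(n(i))$.

If step 2 is ignored, the sequence of sets depends only on the features. While $|S|<B$, the set $S$ is a union of components, so each enlargement adds more than $g$ instances. Thus at most $B/g=O(1)$ sets can be tested in step 2, each of size greater than $g$.

**The exceptional event.** Let $I$ be the least $i\le B$ such that $y_{n(i)}\ne y_n$ or $\Pi(n(i),i)$ is bad. Set $I=\infty$ if there is none.

For fixed $i$, the pools partition $[N]$. The bad ones have total size at most $(4/\gamma)\,\#\{n:y_{n(i)}\ne y_n\}$. Therefore $\mathbb P(I=i)\le(1+4/\gamma)\delta_i$. By $k\le2\lambda$, Proposition 3.1 and (11),
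$$\mathbb P(I\le k)\lesssim\lambda\delta,\qquad \mathbb E[z^I;I>k]\lesssim e^{-\lambda(1-z)}.\tag{13}$$

Let $\mathcal E$ be the event that $I\le k$, or $n$ is mixed, or some $n(i)$ with $i\le B$ is mixed while $\Pi(n(i),i)$ is not large. Each mixed instance accounts for at most $1+B^2$ values of $n$. By (12) and (13),
$$\mathbb P(\mathcal E)\lesssim\lambda\delta+B^3g\delta_g\lesssim\lambda^4\delta+\psi.$$

Now condition on $n$, the features and the clean labels, outside $\mathcal E$. Follow the sequence of sets, ignoring step 2, until it ends or step 3 first selects an index $i\ge I$. All sets so far are pure with label $y_n$, because each added block belongs to an unmixed neighbor with that label. An error therefore requires one of three events.

**Case 1: A wrong class passes on one of the tested sets.** Apply (10) with $\sigma=s$ and $w=L-c_*|S|$. The total probability is $O(g^{-1/2}e^{-s\ell L})=O(\psi)$.

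**Case 2: The sequence ends before reaching an index $i\ge I$, and its final vote is wrong.** The voting set has at least $B$ members, of which at most a fraction $\gamma/4$ have clean label other than $y_n$. For each $j\ne y_n$, the count of $j$ minus the count of $y_n$ has mean at most $-\gamma/2$ per member. Hoeffding's inequality bounds the probability by $Ke^{-\gamma^2B/8}\le Ke^{-\lambda}\lesssim\psi$.

**Case 3: An index $i\ge I$ is selected from a set $S$ on which $y_n$ does not pass.** Here $|S|\ge I$. Apply (10) with $\sigma=1-s$ and $w=c_*|S|-L$. The probability is $O(g^{-1/2}z^Ie^{(1-s)\ell L})$. Its expectation outside $\mathcal E$ is $O(\psi)$, by (9) and (13).

Adding the three cases to $\mathbb P(\mathcal E)$ proves the second upper bound.

### C.3 The Lower Bound

We use only clean classes 1 and 2, each with prior $1/2$. A label is kept with probability $a$ and swapped with probability $b$. Any remaining probability is spread evenly over the other $K-2$ labels. This satisfies the noise bounds and gives $\nu_1=b/2$.

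Since $1-F_1\ge|\mathcal V\triangle\mathcal C|/(2N)$, it suffices to count wrong decisions. We prove the two terms separately.

**The term $\psi$.** Let $T=\lfloor1/(8p)\rfloor$ and $\omega\in\{1,2\}^T$. For each $t\in[T]$, place two atoms on the line:

- at $4t$, an atom of class 1 and mass $p$;
- at $4t+1$, an atom of class $\omega_t$, with mass $p$ if $\omega_t=2$ and mass $zp$ if $\omega_t=1$.

Put the remaining masses of classes 1 and 2 in *reservoirs* at $-4$ and $-8$. Each reservoir has mass at least $1/4$.

Every instance has an atom of its own class, with mass at least $p$, that is strictly closer than all atoms of the other class. Thus $\delta_k\le\mathbb P(\mathrm{Bin}(N-1,p)<k)\le\delta$.

Fix $t$ and the other coordinates of $\omega$. Let $P$ and $Q$ be the laws of $(X,\widetilde Y)$ for $\omega_t=2$ and $\omega_t=1$, ignoring the independent marks. They have the same finite support. Set $Z(\sigma)=\sum P^\sigma Q^{1-\sigma}$.

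The atom $4t+1$ contributes $pz^{1-\sigma}\rho_\sigma$. Any other atom, with masses $u,u'$ under $P,Q$, contributes $u^\sigma u'^{1-\sigma}$. Only the reservoirs have $u\ne u'$, and there $|u-u'|\le p$ and $u,u'\ge1/4$. Taylor expansion gives
$$Z(\sigma)=1-pf(\sigma)+O(p^2),\qquad Z'(\sigma)=-pf'(\sigma)+O(p^2),$$
where $f(\sigma)=\sigma+(1-\sigma)z-z^{1-\sigma}\rho_\sigma$. By (2),
$$f(s)=\theta,\qquad f'(s)=1-z-z(\rho_s'/\rho_s-\ln z).$$
The last expression is also the derivative of $\sigma(1-\rho_\sigma^{1/\sigma})$ at its maximizer $s$, so it is zero. Consequently $Z(s)^{N-1}\asymp e^{-\theta\lambda}$ and $Z'(s)=O(p^2)$.

Under the law $U=P^sQ^{1-s}/Z(s)$, the variable $\zeta=\ln(P/Q)$ is uniformly bounded and has mean $Z'(s)/Z(s)=O(p^2)$. Its variance has order $p$. Indeed, the atom $4t+1$ has $U$-mass $O(p)$, and $\zeta=O(p)$ elsewhere. The outcome $(4t+1,2)$ has mass of order $p$, and there $\zeta=\ln(a/(zb))>0$.

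The sum $\Sigma$ of $N-1$ independent copies of $\zeta$ thus has mean $O(1)$, variance of order $\lambda$, and Berry–Esseen error $O(\lambda^{-1/2})$. For $1\le A\le\sqrt\lambda$, the approximating normal law gives $[-A,A]$ mass $\gtrsim A/\sqrt\lambda$. A sufficiently large constant $A$ therefore gives
$$\mathbb P_U(|\Sigma|\le A)\gtrsim\lambda^{-1/2}$$
whenever $\lambda\ge A^2$. For the remaining bounded values of $\lambda$, enlarge $A$ and use Chebyshev's inequality. It follows that
$$\sum\min\big(P^{\otimes(N-1)},Q^{\otimes(N-1)}\big)=Z(s)^{N-1}\,\mathbb E_U\min\big(e^{(1-s)\Sigma},e^{-s\Sigma}\big)\gtrsim\psi.\tag{14}$$

Consider the event $\{x_n=4t+1,\tilde y_n=1\}$. Under $P$ it has probability $pb$, and $n$ is corrupted. Under $Q$ it has probability $zpa\ge pb$, and $n$ is clean. The other $N-1$ observations are independent of this event.

For any detector, possibly randomized, the probabilities under $P$ and $Q$ of this event occurring with a wrong decision on $n$ sum to at least $pb$ times the left side of (14). Average over uniform $\omega$, and sum over $t$ and $n$. For some $\omega$,
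$$\mathbb E|\mathcal V\triangle\mathcal C|\gtrsim NTp\,\psi\gtrsim N\psi.$$

**The term $\delta$.** Place mass $\delta/2$ at $0$, with clean label uniform on $\{1,2\}$. Give each of the two pure reservoirs mass $1/2-\delta/4\ge2p$.

The function $G_k$ is the survival function of a log-concave beta density, so it is log-concave. As $G_k(0)=1$, we get $G_k(2p)\le G_k(p)^2=\delta^2$. Hence $\delta_k\le\delta/2+\delta^2\le\delta$.

Given all observations, an instance at $0$ with noisy label 1 is corrupted with probability $b/(a+b)<1/2$. Every detector therefore makes at least $Nb\delta/4$ wrong decisions in expectation. Taking the worse of the two constructions completes the proof. ∎

### C.4 Proof for Corollary 4.5

Markov's inequality gives $\delta\le2^k\,\mathbb E2^{-\mathrm{Bin}(N-2,p)}\le2^ke^{-\lambda/2}$. Thus $\lambda\lesssim\ln(1/\delta)$, and Theorem 4.4 applies. Since $Np^2=O(1)$ and $\lambda\ge1/2$,
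$$\delta=\sum_{i<k}\binom{N-2}{i}p^i(1-p)^{N-2-i}\asymp\lambda^{k-1}e^{-\lambda}.$$
It follows that $\lambda\asymp\ln(1/\delta)$ and $\psi\asymp\delta^\theta\lambda^{-1/2-(k-1)\theta}$. Finally, $\lambda^4\delta\lesssim\psi$ because $\theta<1$. ∎

## D Proof for Proposition 4.6

Let $\mu=\ln(1/\delta)$. Take two distant stars in Euclidean space, each with $T=\lfloor(N-1)/(4\mu)\rfloor$ leaves. Leaves are at distance $1$ from their center and $\sqrt2$ from one another. Each leaf has mass $\mu/(N-1)$, and the two centers share the remaining mass equally.

In star $y\in\{1,2\}$, the leaves have clean label $y$ and noise rate $0.2$. The center has the other clean label and no noise. For large $N$, all atoms are pure and have mass at least $\mu/(N-1)$, so $\delta_1\le e^{-\mu}=\delta$. Also $\nu_1\to0.05$. With probability tending to one, both centers contain at least $m$ instances.

Within $\mathcal N_1$, the cosine score is strictly increasing in the number of neighbors with noisy label 1. Call an instance of $\mathcal N_1$ *misleading* if a strict majority of its $m$ neighbors have noisy labels different from its clean label. Every misleading clean instance ranks below every misleading corrupted instance. Any initial segment of the ranking therefore misjudges all instances of at least one of these two kinds.

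**Case 1: $m\le0.71\mu$.** Order the instances in a leaf by their marks. The leaf contains a misleading instance if it has at least $m+1$ instances, a strict majority of the first $m$ are corrupted, and the next has noisy label 1. By the Poisson limit and Stirling's formula, the limiting probability is
$$\gtrsim m^{-1/2}0.8^m\ge\mu^{-1/2}e^{-0.159\mu}.$$

**Case 2: $m>0.71\mu$.** It suffices that the leaf contain exactly $\lfloor0.355\mu\rfloor$ clean instances and at least one corrupted instance. It then contains noisy label 1, and any neighbors outside the leaf come from its center. The two counts converge to independent Poisson variables with means $0.8\mu$ and $0.2\mu$. Since
$$0.8-0.355+0.355\ln(0.355/0.8)<0.157,$$
the limiting probability is $\gtrsim\mu^{-1/2}e^{-0.157\mu}$.

**Wrap-up.** Counts in two distinct leaves are asymptotically independent. By Chebyshev's inequality, the fraction of leaves in each star satisfying the relevant event converges in probability to its limiting probability. Star 1 supplies misleading clean instances, and star 2 supplies misleading corrupted ones. Since $T/N\to1/(4\mu)$,
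$$\liminf_{N\to\infty}\mathbb E[1-F_1]\gtrsim\mu^{-3/2}e^{-0.159\mu},$$
with an absolute constant. For sufficiently small $\delta$, this exceeds $\delta^{0.16}$. ∎
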